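\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}

\DeclareMathOperator{\sign}{sign}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\Ot}{\tilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Near-Optimal Covariance and Sparse Precision Estimation Under Distributed Corruption in Subquadratic Time
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of Gaussian graphical models that tolerate corruption of every variable examine all pairs of the $p$ variables. We show that this is unnecessary. Suppose that an adversary replaces a fraction $\eta$ of the observations of each variable. For fixed $\eta$, we estimate sparse covariance and precision matrices from $O(\log p)$ observations in time $O(p^{1.59})$. The covariance error is $O(\eta)$ per entry, and the precision error is minimax optimal up to a factor $\log(1/\eta)$. The exponent of $p$ does not depend on $\eta$. It equals the best exponent known for finding a single weakly correlated pair in clean data, the light bulb problem. For that problem, our algorithm succeeds up to the exact information-theoretic corruption threshold. On a stream, the error bounds eventually hold almost surely, and the work per observation falls to $O(p)$.
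\end{abstract}

\section{Introduction}
Dependence networks are estimated from data in genomics, finance, neuroscience and sensor monitoring. For Gaussian variables the network is the support of the precision matrix. When this matrix is sparse, methods such as the graphical lasso \cite{glasso} and CLIME \cite{clime} estimate it from a number of observations that is logarithmic in the number $p$ of variables.

When each variable has its own sensor, faults and attacks affect individual entries of the data matrix \cite{alqallaf,review}. Every observation may then contain a corrupted entry, so discarding observations does not help. The standard remedy is to estimate each covariance entry robustly from its own pair of variables and to pass the result to a sparse precision estimator \cite{oellerer,lohtan,wanggu}. For contamination rate $\eta$, Loh and Tan \cite{lohtan} obtain entrywise errors of order $\eta$ for the covariance and $M^2\eta$ for the precision matrix, where $M$ bounds the absolute row sums of the latter. Yao and Sundaram \cite{source} bring the pairwise approach to adversarially corrupted streams, with covariance error of order $\sqrt\eta$. Their algorithm updates $p^2$ trimmed inner products and inverts a $p\times p$ matrix at each step.

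All of these methods need $\Omega(p^2)$ operations, although the input and the output have nearly linear size. On clean data this cost can be avoided. G.~Valiant \cite{valiant15} showed how to find a weakly correlated pair in time $O(p^{1.62})$. Karppa, Kaski and Kohonen \cite{kkk} lowered the exponent to $2\omega/3+\varepsilon$, where $\omega$ is the exponent of matrix multiplication (see also \cite{alman}). These algorithms require nearly all other correlations to be much smaller than the one sought. An adversary removes this property by giving every pair a correlation of order $\eta$.

The closest earlier work is that of Pensia \cite{pensia}, continued in \cite{iakovidis}. It gives subquadratic algorithms for sparse mean estimation and sparse PCA when a small fraction of \emph{whole observations} is corrupted. We borrow its dichotomy: either few pairs are correlated and fast search applies, or random sampling finds correlated pairs and makes progress. There, progress means removing observations, which is not possible in our setting.

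We show that corruption of every variable costs nothing in the exponent $2\omega/3+\varepsilon$. With this exponent, we
\begin{itemize}
\item find a pair of binary variables of correlation $\rho$ whenever $\rho>8\eta$, which no algorithm can do reliably when $\rho<8\eta$ (Corollary~\ref{cor:bulb});
\item estimate a covariance matrix of bounded correlation spectrum with entrywise error $O(\eta)$ (Corollary~\ref{cor:cov});
\item estimate a sparse precision matrix with bounded diagonal to entrywise error $O(M\eta\log(1/\eta))$, with no false edges (Theorem~\ref{thm:prec}). This is optimal up to the logarithm (Theorem~\ref{thm:lower}). Graph recovery needs neither an irrepresentability condition nor correlation decay.
\end{itemize}
The algorithm repairs each variable separately, moving its data vector away from randomly drawn vectors with which it is correlated. The adversary can make some repairs harmful. We prove that this happens for only a small fraction of the variables, and that those variables can be recognized and treated again.

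\section{Problem Definition}\label{sec:problem}
Let $X_1,X_2,\ldots\in\mathbb{R}^p$ be independent samples from $\mathcal{N}(0,S^*)$, and let $\theta^*=(S^*)^{-1}$. Variables $i\ne j$ are joined by an edge when $\theta^*_{ij}\neq0$. For $n$ observations, let $x_i\in\mathbb{R}^n$ be the $i$th row of $[X_1,\ldots,X_n]$.

An adversary inspects the data and replaces each $x_i$ by some $\tilde x_i$. The data are \emph{$\eta$-corrupted} if each $\tilde x_i$ differs from $x_i$ in at most $\eta n$ entries. A stream is $\eta$-corrupted if each of its prefixes is. This includes both the column corruption and the distributed corruption of \cite{source}. The number $\eta\in(0,1/10]$ is any known upper bound on the corruption rate, so it also serves as an accuracy parameter. The adversary does not see the algorithm's random choices.

We want estimates of $S^*$ and $\theta^*$, given as lists of nonzero entries. Time is the number of arithmetic operations and comparisons. For the precision matrix we make two assumptions, with known constants.

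\begin{assumption}\label{as:one}
For some $1\le K\le M$ and all $i$, we have $S^*_{ii}\le1$, $\theta^*_{ii}\le K$ and $\sum_j|\theta^*_{ij}|\le M$.
\end{assumption}

The target accuracy is
\begin{equation}\label{eq:Delta}
\Delta=600\,M\sqrt K\,\eta\log(1/\eta).
\end{equation}

\begin{assumption}\label{as:two}
One of the following is known to hold.

(a) The spectral norm of $S^*$ is at most $b$, where $b\ge1$.

(b) For all $i$,
\begin{equation}\label{eq:weak}
\sum_{j\ne i:\ |\theta^*_{ij}|<\Delta}|\theta^*_{ij}|\le(M\sqrt K\eta)^{1/2}.
\end{equation}
In case (b) we put $b=1$ in running times.
\end{assumption}

Case (b) allows the spectral norm of $S^*$ to be of order $p$. It holds whenever all edges have weight at least $\Delta$. It also holds for every graph of degree at most $d$, with arbitrary weights, once $(600d)^2M\sqrt K\eta\log^2(1/\eta)\le1$.

\emph{Notation.} Inner products and norms of data vectors are averages: $\ip uv=\frac1n\sum_tu_tv_t$, $\|u\|^2=\ip uu$ and $\|u\|_1=\frac1n\sum_t|u_t|$. For coefficient vectors, $|w|_1=\sum_k|w_k|$. Let $\cube=[-1,1]^n$, so that $|\ip uv|\le\|v\|_1$ for $u\in\cube$. The map $\phi$ trims each entry to $[-1,1]$ and is the Euclidean projection onto $\cube$.

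Fix $\varepsilon\in(0,1/3)$ and put
\[
\nu=2\omega/3+\varepsilon .
\]
The bound $\omega<2.372$ \cite{omega} allows $\nu<1.59$. The recently announced bound $\omega\le9/4$ \cite{ninefourths} would allow $\nu\le3/2+\varepsilon$. The failure probability is $\delta\in(0,1/2]$. The letter $C$ denotes a sufficiently large constant of order $\varepsilon^{-6}$. The notation $\Ot$ hides constants depending on $\varepsilon$ and factors polylogarithmic in $1/\delta$ and the other parameters.

\section{Background}\label{sec:background}
In the light bulb problem \cite{valiant88}, one observes $n$ independent samples of $p$ uniform signs. The signs are independent, except for one pair of correlation $\rho$, which must be found. The method of \cite{valiant15,kkk} takes tensor powers to suppress the small correlations, adds the vectors in groups with random signs, and compares all groups by one matrix product.

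If all but a few correlations are at most $\tau$, the detection exponent in \cite[Cor.~1.8]{kkk} is $2\omega/(3-\log_\tau\rho)$. An adversary can overwrite almost $2\eta n$ common positions by $+1$, since about half of those entries are already $+1$. All pairs then have correlation close to $2\eta$. Direct use of this bound therefore gives exponent $\nu$ only when $\eta\le\rho^{\Omega(1/\varepsilon)}$. On worst-case inputs, no fixed exponent below $2$ is possible as $\rho-\tau\to0$ unless the Strong Exponential Time Hypothesis fails \cite[Sec.~1.2]{kkk}. Our algorithm must use the fact that the input is close to clean data.

We need a form of this search that makes no promise about the input and answers every query separately. Its proof uses the techniques of \cite{valiant15,kkk} with two preliminary sampling steps.

\begin{lemma}\label{lem:gap}
There are a constant $1\le c=O(\varepsilon^{-3})$ and a randomized algorithm with the following property. It receives $\gamma\in(0,1/2]$ and two families $Y,V$ of at most $m$ vectors in $\cube$. In time $\Ot(m^\nu n\gamma^{-c})$ it assigns to some of the $y\in Y$ a \emph{partner} $v\in V$ with $|\ip yv|\ge\gamma^c$. With probability at least $1-\delta$, every $y$ with $\max_{v\in V}|\ip yv|\ge\gamma$ receives a partner.
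\end{lemma}

\section{Subquadratic Robust Covariance and Precision Estimation}\label{sec:alg}

\subsection{Correlation Search With Repair}\label{sec:repair}
Given a resolution $\gamma\in(0,1/2]$, set $\alpha=\gamma^{c^2}/2$. The \emph{list} of a vector $y$ in a family $V$ consists of all $v\in V$ with $|\ip yv|\ge\gamma$. The next lemma either finds the list or finds a weaker correlation with one of a small set of \emph{pivots}.

\begin{lemma}\label{lem:pivot}
Given $m\le p$ queries in $\cube$, a family $V$ of at most $2p$ vectors in $\cube$, and $\Lambda\ge1$, a randomized algorithm chooses a set $P\subseteq V$ of at most $m/\Lambda$ pivots. With probability at least $1-\delta$, it returns for each query $y$ either the list of $y$ or a pivot $v\in P$ with $|\ip yv|\ge2\alpha$. It takes time $\Ot(p^\nu n\Lambda/\alpha)$, and the lists have total length $\Ot(p\Lambda)$.
\end{lemma}

Algorithm~\ref{alg:repair} keeps one vector $y_i$ for each row $i$ in a set $I$. It takes a \emph{rule}, which looks at $i$, $y_i$ and the list of $y_i$, and either accepts $y_i$ or returns a direction $u\in\cube$ in which to correct it. The updates are those of the switching subgradient method \cite{polyak}, and the use of random constraints is in the spirit of \cite{clarkson}. The parameters $\kappa\ge1$ and $f\in(0,1)$ are explained in Lemma~\ref{lem:repair}.

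\begin{algorithm}
\SetKwInOut{Parameter}{Parameter}
\Parameter{$\gamma$, $\kappa$, $f$, a rule}
\KwIn{Rows $I$, a family $V$ in $\cube$}
$T=\lfloor\alpha^{-2}\rfloor+1$, \ $\Lambda=\lceil2\kappa T/(f\alpha^2)\rceil$\\
$y_i=0$ for all $i\in I$\\
\For{$T$ rounds}{
Apply Lemma~\ref{lem:pivot} to $(y_i)_{i\in I}$ and $V$\\
\For{$i\in I$}{
\uIf{$y_i$ receives a pivot $v$}{$u=\sign(\ip{y_i}{v})\,v$}
\uElseIf{the rule accepts $y_i$}{Record $y_i$ and its list, and set $u=y_i$}
\Else{$u=$ the direction returned by the rule}
$y_i\leftarrow\phi(y_i-\alpha u)$
}}
\Return For each $i$, the recorded vector of least norm and its list, or ``fail'' if none was recorded
\caption{Repair$(I,V)$}
\label{alg:repair}
\end{algorithm}

For given $z_1,\ldots,z_p\in\cube$ and $r\ge0$, the \emph{distance rule} accepts $y$ for row $i$ if $\|y-z_i\|_1\le r+\gamma$. Otherwise it returns the vector $\sign(y-z_i)$.

The \emph{robust search} runs Repair on all rows with this rule and $f=1/2$, and repeats on the failed rows until none remain. It then computes $\ip{z_i}v$ for each $v$ in the list returned for row $i$, and reports the pairs with $|\ip{z_i}v|\ge r+2\gamma$.

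\subsection{Covariance Estimation}\label{sec:covalg}
Take $z_i=\sign(\tilde x_i)$ and $V=(z_1,\ldots,z_p)$. Run the robust search with $r=2\eta$, $\gamma=\eta$, and $\kappa$ equal to a bound on the spectral norm of the correlation matrix. Let $\hat\sigma_i$ be the median absolute entry of $\tilde x_i$, divided by the median of $|\mathcal N(0,1)|$. Set
\[
\hat S_{ij}=\hat\sigma_i\hat\sigma_j\sin\big(\tfrac\pi2\ip{z_i}{z_j}\big)
\]
for reported pairs, and $\hat S_{ij}=0$ otherwise.

\subsection{Sparse Precision Estimation}\label{sec:precalg}
The vector $\theta^*X_t$ has covariance $\theta^*$, and its $i$th entry is uncorrelated with every variable except the $i$th. We use the second property to reconstruct the trimmed rows of $[\theta^*X_1,\ldots,\theta^*X_n]$. Their inner products then estimate $\theta^*$.

If $\Delta>K$, we return the zero matrix. Otherwise set
\begin{gather*}
B=\sqrt{2\log(1/\eta)},\qquad \beta=1/(B^2\sqrt K),\\
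\mu=M/\sqrt K,\qquad \zeta=10\mu\eta .
\end{gather*}
Let $z_k=\phi(\tilde x_k/B)$ and $Z=(z_1,\ldots,z_p)$, and write $Zw=\sum_kw_kz_k$. Call $y\in\cube$ \emph{$i$-balanced} if
\begin{equation}\label{eq:balanced}
|\ip y{z_k}-\beta\mathbf 1_{k=i}|\le6\eta\quad\text{for all }k.
\end{equation}
Vectors of least norm under constraints of this kind are used to debias the lasso \cite{zhangzhang,javanmard}.

The \emph{balance rule} accepts $i$-balanced vectors. If \eqref{eq:balanced} fails at $k$, it returns $\sign(\ip y{z_k}-\beta\mathbf 1_{k=i})z_k$. Only $k=i$ and the members of the list need to be checked. Algorithm~\ref{alg:prec} calls Repair with this rule and with $\gamma=\eta$, $\kappa=M$ and $f=\eta/4$.

\begin{algorithm}
\KwIn{Trimmed rows $Z$}
$I=\{1,\ldots,p\}$\\
\While{$I\ne\emptyset$}{
$(y_i)_{i\in I}=$ Repair$(I,Z)$, with $y_i=0$ on failure\\
$(y_i')_{i\in I}=$ Repair$(I,Z\cup(y_1,\ldots,y_p))$\\
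\For{$i\in I$ that failed in neither call}{
$J_i=\{i\}\cup\{j:\ y_j\text{ is in the list of }y_i'\}$\\
Obtain the reference value $g_i$\\
\If{$\max(\|y_i\|^2,\|y_i'\|^2)\le g_i+6\zeta$}{Fix $y_i$ and $J_i$, and remove $i$ from $I$}
}}
\Return $\hat\theta_{ij}=KB^2\ip{y_i}{y_j}$ if $j\in J_i$ or $i\in J_j$, and $|\ip{y_i}{y_j}|>15\zeta$. All other entries are $0$.
\caption{Robust Sparse Precision Estimation}
\label{alg:prec}
\end{algorithm}

The \emph{reference value} $g_i$ is used to recognize rows whose repair was harmful. Under Assumption~\ref{as:two}(b), define the Huber function and a dual objective by
\begin{align}
H(v)&=\max_{y\in\cube}\big(2\ip yv-\|y\|^2\big),\label{eq:huber}\\
F_i(w)&=2\beta w_i-H(Zw).\nonumber
\end{align}
We maximize $F_i$ to within $\zeta$ over the vectors $w$ supported on $J_i$ with $|w|_1\le\mu$. The value found is $g_i$.

Under Assumption~\ref{as:two}(a), all $g_i$ are computed once, in advance. We run Repair on all rows with the balance rule, but obtain the lists from the robust search instead of Lemma~\ref{lem:pivot}. This search is applied to the rows $z_k$ and the family $V=(y_1,\ldots,y_p)$, with $r=2\eta$, $\gamma=\eta$ and $\kappa=b$. It reports the pairs with $|\ip{z_k}{y_i}|\ge4\eta$, which suffices to check \eqref{eq:balanced}. Then $g_i$ is the squared norm of the vector returned for row $i$.

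\subsection{Online Operation}\label{sec:onlinealg}
Epoch $k$ consists of the times $2^k<t\le2^{k+1}$. Let $n_k=\lceil\eta^{-C}\log(2^kp)\rceil$. If $n_k\le2^k$, we choose $n_k$ distinct times in the epoch uniformly at random and store those observations. During the next epoch we run the estimators on them, with corruption parameter $3\eta$ and $\delta=2^{-k}$, spreading the work evenly over the time steps. The current estimate is the one most recently completed.

\section{Theoretical Analysis}\label{sec:analysis}
We first analyze the search and the covariance estimate, and then the precision estimate. All proofs are in the Appendix.

\subsection{Robust Search and Covariance}
Call $\xi_1,\ldots,\xi_p\in\cube$ \emph{$\kappa$-incoherent} if there is a matrix $G$ of spectral norm at most $\kappa$ with
\[
|\ip{\xi_i}{\xi_j}-G_{ij}|\le\alpha^2/2\quad\text{for all }i,j.
\]
In our applications, the $\xi_i$ are unobserved functions of the clean data and $G$ is their covariance matrix. A direction $u\in\cube$ is \emph{valid} for row $i$ at $y$ if $\ip{y-\xi_i}u\ge\alpha$.

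\begin{lemma}\label{lem:repair}
Let $(\xi_i)$ be $\kappa$-incoherent, and suppose that the rule returns only valid directions. With probability at least $1-\delta$, all lists in Algorithm~\ref{alg:repair} are correct, and all but at most $f|I|$ rows return an accepted vector $y_i$ with
\begin{equation}\label{eq:short}
\|y_i\|^2\le\|\xi_i\|^2+2\alpha .
\end{equation}
With either rule above, the time is $\Ot(p^\nu n\kappa f^{-1}\alpha^{-7})$.
\end{lemma}

Nothing is assumed about $V$. It may be chosen by the adversary, or depend on earlier runs of the algorithm.

\begin{theorem}\label{thm:search}
Let $z_1,\ldots,z_p\in\cube$ satisfy $\|z_i-\xi_i\|_1\le r$ for some unknown $\kappa$-incoherent family $(\xi_i)$. Let $V$ be any family of $p$ vectors in $\cube$. With probability at least $1-\delta$, the robust search reports exactly the pairs $(i,v)$ with
\[
|\ip{z_i}v|\ge r+2\gamma,
\]
and takes time $\Ot(p^\nu n\kappa\gamma^{-C})$.
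\end{theorem}

The example in Section~\ref{sec:background} has $r=2\eta$ and $p^2$ inner products just below $r$. Thus the search works down to the level at which its output could have quadratic size.

\begin{corollary}\label{cor:bulb}
In the light bulb problem, let an adversary flip at most $\eta n$ entries of each variable.

(i) If $\rho\ge8\eta+4\gamma$ and $n\ge\gamma^{-C}\log(p/\delta)$, the pair can be found with probability at least $1-\delta$ in time $\Ot(p^\nu n\gamma^{-C})$.

(ii) If $\rho<8\eta$ and $p\ge4$, no algorithm has worst-case success probability above $\frac12+4e^{-2n(\eta-\rho/8)^2}$.
\end{corollary}

\begin{corollary}\label{cor:cov}
Suppose that the correlation matrix of $S^*$ has spectral norm at most $b$, and that $n\ge\eta^{-C}\log(p/\delta)$. On $\eta$-corrupted data, with probability at least $1-\delta$, the estimator of Section~\ref{sec:covalg} takes time $\Ot(p^\nu nb\eta^{-C})$ and satisfies
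\[
|\hat S_{ij}-S^*_{ij}|\le C_0\,\eta\sqrt{S^*_{ii}S^*_{jj}}\quad\text{for all }i,j,
\]
where $C_0$ is an absolute constant.
\end{corollary}

\subsection{Robust Sparse Precision Matrix}
The following is our main result.

\begin{theorem}\label{thm:prec}
Let Assumptions~\ref{as:one} and~\ref{as:two} hold, and let $n\ge\eta^{-C}\log(p/\delta)$. On $\eta$-corrupted data, with probability at least $1-\delta$, the estimator of Section~\ref{sec:precalg} takes time $\Ot(p^\nu nb\eta^{-C})$ and satisfies
\[
\max_{i,j}|\hat\theta_{ij}-\theta^*_{ij}|\le\Delta=600\,M\sqrt K\,\eta\log(1/\eta).
\]
Moreover, $\hat\theta_{ij}=0$ whenever $\theta^*_{ij}=0$, and $\hat\theta_{ij}\neq0$ whenever $|\theta^*_{ij}|\ge\Delta$. In particular, under Assumption~\ref{as:one} alone, the graph is recovered exactly if all edges have weight at least $\Delta$.
\end{theorem}

The error does not depend on $p$, $b$ or $\varepsilon$. For bounded $K$ it is linear in $M$, whereas the pairwise bound of \cite{lohtan} is quadratic in $M$. The next result shows that only the logarithm could be removed, even with unlimited computation. It uses the coordinate-by-coordinate coupling of \cite{ddklp}.

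\begin{theorem}\label{thm:lower}
Let $M$ be an integer with $3\le M\le\min(p,1/\eta)$. There are two models satisfying Assumptions~\ref{as:one} and~\ref{as:two}(a) with $K=2$ and $b=3$, and with all edge weights at least $(M-1)\eta$, for which the following holds. Every estimator based on $n$ $\eta$-corrupted observations has, for one of the models and some adversary,
\[
\mathbb P\Big(\max_{i,j}|\hat\theta_{ij}-\theta^*_{ij}|\ge M\eta/3\Big)\ge\tfrac12-Me^{-\eta n/6}.
\]
The same lower bound holds for the probability that an estimator of the graph is wrong.
\end{theorem}

Finally, we return to streams. Each epoch starts afresh, so the limiting error has no initialization term.

\begin{corollary}\label{cor:online}
Let the stream be $\eta$-corrupted with $\eta\le1/30$. Suppose that $S^*$ satisfies the hypotheses of Corollary~\ref{cor:cov} or of Theorem~\ref{thm:prec}, with $3\eta$ in place of $\eta$. Almost surely, for all large $t$, the online estimate satisfies the corresponding error and support guarantees with $3\eta$. The work at time $t$ is
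\[
O(p)+\Ot(p^\nu b\,\eta^{-2C}/t).
\]
\end{corollary}

For fixed $b$ and $\eta$ and small $\varepsilon$, the work per observation is therefore $O(p)$ after $O(p^{0.59})$ steps. This is the cost of reading the observation.

\section{Conclusion and Future Work}
Nearly optimal robustness to distributed corruption does not require examining all pairs of variables. Theorem~\ref{thm:search} contains the clean light bulb problem, so a smaller exponent there would improve the best known algorithms for weak correlations.

The results are asymptotic, and we report no experiments. The algorithms use fast matrix multiplication. They also need $\eta^{-C}\log p$ observations, where pairwise methods need order $\eta^{-2}\log p$. A polynomial loss of this type is already present on clean data \cite[Cor.~2.2]{kkk}. It remains open whether this loss, the factor $\log(1/\eta)$, or Assumption~\ref{as:two} can be removed.

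\appendix

Every call to a randomized subroutine uses fresh randomness, so its guarantee holds conditionally on the past. The number of calls is polynomial in the parameters. Dividing $\delta$ among them therefore changes only the factors hidden by $\Ot$. Every procedure is stopped if it exceeds its stated time bound.

\subsection{Proof of Lemma \ref{lem:gap}}
Let $h=\varepsilon/3$. Call $(\lambda,c)$ \emph{attainable} if the lemma holds with exponent $\lambda$ in place of $\nu$ and with constant $c$. Comparing all pairs shows that $(2,18)$ is attainable. We prove that if $(\lambda,c)$ is attainable and $c\ge18$, then so is
\[
\big(\max\{(1+2\lambda)/3,\ \nu\},\ c/h\big).
\]
The map $\lambda\mapsto(1+2\lambda)/3$ sends $2$ to $5/3$, then to $13/9$, then to $35/27<4/3\le\nu$. Three applications therefore prove the lemma with $c=18h^{-3}$.

If $m\le\gamma^{-18}$, comparing all pairs is within the time bound. Assume $m>\gamma^{-18}$, and put
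\[
q=\lceil m^{1/3}\rceil,\quad \tau=\gamma^{1/h},\quad \ell=\lceil\log_2(10m^2/\delta)\rceil .
\]
Call $y\in Y$ and $v\in V$ \emph{neighbors} if $|\ip yv|\ge\tau$, and a \emph{target pair} if $|\ip yv|\ge\gamma$.

To \emph{scan} a family of at most $q^2\ell$ members of $V$, cut it into at most $\ell$ pieces and cut $Y$ into at most $q$ pieces, all of size at most $q^2$. Run the $(\lambda,c)$ algorithm on each pair of pieces, with threshold $\tau$ and failure probability $\delta/(4q\ell)$. This takes time $\Ot(q^{1+2\lambda}n\gamma^{-c/h})$. Each query with a neighbor in the family receives a partner at level $\tau^c=\gamma^{c/h}$.

\emph{Step 1: queries with many neighbors.} Scan $q^2\ell$ independent uniform draws from $V$, and delete the queries that receive a partner. Since $m\le q^3$, a query with more than $q$ neighbors has none among the draws with probability at most $e^{-\ell}$. We may thus assume that each remaining query has at most $q$ neighbors.

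\emph{Step 2: members of $V$ with many neighbors.} Draw $q\ell$ remaining queries uniformly, and find their neighbors directly in time $\Ot(q^4n)$. There are at most $q^2\ell$ such neighbors. Scan them and delete them from $V$. A member of $V$ with more than $q^2$ remaining neighbors survives with probability at most $e^{-\ell}$. We may thus assume that none survives. It now suffices to find all remaining target pairs.

\emph{Step 3: amplification.} Let $k$ be the least integer with $\tau^k\le q^{-1/2}$. Then $\gamma^k\ge\gamma q^{-h/2}$. Since $q^{1/3}>\gamma^{-2}\ge2/\gamma$ and $h\le1/3$, this is at least $2q^{-1/2}$.

Draw $N=2q\ell$ independent uniform tuples from $\{1,\ldots,n\}^k$. For each vector $y$, let $y^\sharp\in[-1,1]^N$ contain the products of its entries over these tuples. By Hoeffding's inequality, each pair satisfies
\[
|\ip{y^\sharp}{v^\sharp}-\ip yv^k|\le q^{-1/2}
\]
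except with probability $2e^{-\ell}$. Here the first inner product is an average over $N$ entries.

Put $A_{yv}=\ip{y^\sharp}{v^\sharp}^2\in[0,1]$. For pairs that are not neighbors, $A_{yv}\le4/q$. For target pairs,
\[
A_{yv}\ge a:=\gamma^2q^{-h}/4 .
\]
By Steps 1 and 2, the sum of the squared entries of $A$ is at most $17q$ in each row, $17q^2$ in each column, and $17q^4$ in total.

\emph{Step 4: compression.} We use a signed sketch, as in \cite{valiant15,pagh}. Label the members of each family by strings of $s=\lceil\log_2m\rceil$ bits. Give each vector an independent uniform sign $e_y$ or $e_v$. Independently, place each vector uniformly into one of $Q=\lceil1000sq^2/a^2\rceil$ buckets for its family.

For each pair of buckets, form $2s$ sums of the terms $e_ye_vA_{yv}$ in that pair. There is one sum for each bit position in the label of $y$ or of $v$, and it includes only the terms in which that bit is $1$. Decode the bit as $1$ if the absolute value of the sum exceeds $a/2$. This gives one candidate $(y,v)$ for each pair of buckets, and we check it directly.

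Fix a target pair. In each sum for its buckets, the contribution of the other terms has second moment at most
\[
\frac{17q}{Q}+\frac{17q^2}{Q}+\frac{17q^4}{Q^2}\le\frac{51q^2}{Q},
\]
because the products $e_ye_v$ are orthonormal. By Chebyshev's inequality, all $2s$ contributions are smaller than $a/2$ in absolute value with probability at least $1-408sq^2/(Qa^2)\ge1/2$. The pair is then decoded correctly. We repeat this step $\ell$ times.

\emph{Cost and failure probability.} Each sum is $N^{-2}$ times the trace inner product of two matrices, $\sum e_yy^\sharp(y^\sharp)^\top$ and $\sum e_vv^\sharp(v^\sharp)^\top$, each summed over part of one bucket. For one bit position, all these matrices are obtained from $O(Q+m/N)$ products of $N\times N$ matrices. All their inner products form one product of a $Q\times N^2$ matrix and an $N^2\times Q$ matrix.

By the definition of $\omega$, square matrices of order $D$ can be multiplied in time $O(D^{\omega+h})$. We have $Q=\Ot(q^{2+2h}\gamma^{-4})$ and $2\le\omega\le3$. Including the checks of candidates, Steps 3 and 4 therefore take time
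\[
\Ot\big(q^{(2+2h)(\omega+h)}n\gamma^{-18}\big)\le\Ot\big(m^{2\omega/3+3h}n\gamma^{-18}\big).
\]
The two scans fail with total probability at most $\delta/2$. The other exceptional events have total probability at most $5m^22^{-\ell}\le\delta/2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:pivot}}
If $m<2\Lambda$, take $P=\emptyset$ and compute all lists directly. Otherwise let $P$ consist of $s=\lfloor m/\Lambda\rfloor$ independent uniform draws from $V$. Put $\tau=\gamma^c$ and $\ell=\lceil\log_2(8p^2/\delta)\rceil$, and call $y,v$ neighbors if $|\ip yv|\ge\tau$.

Apply Lemma~\ref{lem:gap} to the queries and $P$ with threshold $\tau$. The partners it finds are pivots at level $\tau^c=2\alpha$. A query with more than $D=\lceil2p\ell/s\rceil$ neighbors in $V$ has one in $P$, except with probability $e^{-\ell}$. Hence every query left without a pivot has at most $D=\Ot(p\Lambda/m)$ neighbors. This bounds the total length of the lists.

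Place the members of $V$ independently and uniformly into $2D$ classes, and cut each class into pieces of size at most $m$. There are at most $2D+2p/m$ pieces. Apply Lemma~\ref{lem:gap} with threshold $\gamma$ to the remaining queries and each piece.

Suppose $v$ is in the list of $y$. With probability at least $1/2$, it is the only neighbor of $y$ in its class. Every partner is a neighbor, so $v$ is then returned. After $\ell$ repetitions all such pairs have been returned, except with probability $2p^22^{-\ell}$. We discard partners below level $\gamma$.

The total time is $\Ot((p\Lambda/m)\,m^\nu n/\alpha)$, which is within the stated bound because $m\le p$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:repair}}
Assume that all $T$ calls to Lemma~\ref{lem:pivot} succeed.

Fix any $v\in\cube$, and suppose that $s$ rows have $|\ip{\xi_i}v|>\alpha$. Add these $\xi_i$ with the signs of their inner products with $v$. By the Cauchy--Schwarz inequality and incoherence,
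\[
s^2\alpha^2\le\Big\|\sum\pm\xi_i\Big\|^2\le s\kappa+s^2\alpha^2/2 .
\]
Hence $s\le2\kappa/\alpha^2$.

Call row $i$ \emph{spoiled} if $|\ip{\xi_i}v|>\alpha$ for some pivot $v$ of some round. There are at most $T|I|/\Lambda$ pivots in all. The number of spoiled rows is therefore at most
\[
\frac{T|I|}{\Lambda}\cdot\frac{2\kappa}{\alpha^2}\le f|I| .
\]

Suppose that an unspoiled row $i$ never records a vector satisfying \eqref{eq:short}. We check that each of its $T$ directions is valid. A pivot direction has $\ip{y_i-\xi_i}u\ge2\alpha-\alpha$. A direction from the rule is valid by hypothesis. For a recorded vector,
\[
\ip{y_i-\xi_i}{y_i}\ge\tfrac12\big(\|y_i\|^2-\|\xi_i\|^2\big)>\alpha .
\]
Since $\xi_i\in\cube$ and $\|u\|\le1$, each valid direction gives
\begin{align*}
\|\phi(y_i-\alpha u)-\xi_i\|^2&\le\|y_i-\alpha u-\xi_i\|^2\\
&\le\|y_i-\xi_i\|^2-\alpha^2 .
\end{align*}
The initial squared distance is at most $1$, and $T\alpha^2>1$. This is a contradiction, so every unspoiled row satisfies \eqref{eq:short}.

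The time is $T$ times that of Lemma~\ref{lem:pivot}, with $\Lambda=O(\kappa f^{-1}\alpha^{-4})$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:search}}
If the distance rule returns $u=\sign(y-z_i)$, then
\[
\ip{y-\xi_i}u\ge\|y-z_i\|_1-\|z_i-\xi_i\|_1>\gamma\ge\alpha .
\]
Thus Lemma~\ref{lem:repair} applies. Each call to Repair succeeds on at least half of its rows, so there are at most $1+\log_2p$ calls.

Let $y_i$ be accepted, and let $|\ip{z_i}v|\ge r+2\gamma$. Then
\[
|\ip{y_i}v|\ge|\ip{z_i}v|-\|y_i-z_i\|_1\ge\gamma,
\]
so $v$ is in the list of $y_i$. The final check removes all other pairs. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:bulb}}
(i) Let $\xi_i$ and $z_i$ be the clean and corrupted rows. The population correlation matrix has norm at most $2$. By Hoeffding's inequality, all clean inner products are within $\alpha^2/2\le\gamma$ of their means with probability at least $1-\delta/2$. Then $(\xi_i)$ is $2$-incoherent.

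Since $\|z_i-\xi_i\|_1\le2\eta$, corruption changes each inner product by at most $4\eta$. The planted pair thus has $\ip{z_i}{z_j}\ge4\eta+3\gamma$, and every other pair has $|\ip{z_i}{z_j}|\le4\eta+\gamma$. Apply Theorem~\ref{thm:search} with $r=2\eta$ and $V=(z_j)$. Return the reported pair $i\ne j$ with the largest inner product.

(ii) Let the planted pair be either $\{1,2\}$ or $\{3,4\}$. The adversary treats the samples independently. If the planted signs agree, it flips one of them, chosen uniformly, with probability $\rho/(2+2\rho)$. If the signs of the other pair disagree, it flips one of them, chosen uniformly, with probability $\rho/2$.

Each pair is changed with probability $\rho/4$, so each of the four variables is changed with probability $\rho/8$. Afterwards the two pairs are independent, with uniform marginals and correlation $\rho/2$. The resulting law is thus the same under both hypotheses. By Hoeffding's inequality, the budget would be exceeded with probability at most $4e^{-2n(\eta-\rho/8)^2}$. In that event the adversary changes nothing. The bound follows. \hfill$\square$

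\subsection{Proof of Corollary \ref{cor:cov}}
Let $R$ be the correlation matrix and $\xi_i=\sign(x_i)$. The signs have covariance $G_{ij}=\frac2\pi\arcsin R_{ij}$. By the power series of $\arcsin$, the matrix $G$ is a convex combination of entrywise odd powers of $R$.

Schur's inequality states that $\|A\circ R\|\le(\max_iA_{ii})\|R\|$ in spectral norm, for positive semidefinite $A$ and $R$. Hence $G$ has norm at most $b$. By Hoeffding's inequality, with probability at least $1-\delta/3$ all $\ip{\xi_i}{\xi_j}$ are within $\alpha^2/2$ of $G_{ij}$. Theorem~\ref{thm:search} then applies with $r=2\eta$.

Every pair has $|\ip{z_i}{z_j}-G_{ij}|\le5\eta$. A pair that is not reported has $|\ip{z_i}{z_j}|<4\eta$, and so $|G_{ij}|\le9\eta$. In both cases the estimate of $R_{ij}$ has error at most $9\pi\eta/2$.

By Hoeffding's inequality again, with probability at least $1-\delta/3$ each corrupted median lies between the population quantiles of orders $1/2\pm2\eta$. The quantile function of $|\mathcal N(0,1)|$ is Lipschitz on $[0.3,0.7]$. Thus $\hat\sigma_i=(1+O(\eta))\sqrt{S^*_{ii}}$, which completes the proof. \hfill$\square$

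\subsection{Proof of Theorem \ref{thm:prec}}
All entries of $\theta^*$ are at most $K$ in absolute value, so the claim is immediate if $\Delta>K$. Otherwise \eqref{eq:Delta} gives $1\le\mu\le1/\eta$. Since $M\le\mu^2$, powers of $M$ in the running time are absorbed by $\eta^{-C}$.

\emph{Step 1: the hidden vectors.} Define
\begin{gather*}
W=\theta^*/\sqrt K,\qquad \Gamma=\beta W=\theta^*/(KB^2),\\
\bar x_k=x_k/B,\qquad e_i=\sum_kW_{ik}\bar x_k,\qquad \xi_i=\phi(e_i).
\end{gather*}
Each row $W_i$ has $|W_i|_1\le\mu$. At each time $t$, the Gaussian vector $(e_{i,t})_i$ has covariance $\Gamma$, and $\mathbb E[e_{i,t}\bar x_{k,t}]=\beta\mathbf 1_{k=i}$.

The variables $e_{i,t}$ and $\bar x_{k,t}$ have variance at most $B^{-2}$. Any such centered Gaussian $g$ has $\mathbb P(|g|>s)\le e^{-B^2s^2/2}$. Therefore $\mathbb P(|g|>1)\le\eta$ and
\[
\mathbb E|g-\phi(g)|\le\int_1^\infty e^{-B^2s^2/2}\,ds\le\frac{\eta}{B^2}\le\frac\eta2 .
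\]
Gaussian integration by parts gives
\[
\mathbb E[\xi_{i,t}\bar x_{k,t}]=\mathbb P(|e_{i,t}|\le1)\,\beta\mathbf 1_{k=i},
\]
which is within $\eta$ of $\beta\mathbf 1_{k=i}$.

The Gaussian Poincar\'e inequality states that $\operatorname{Var}\psi(g)\le\|\operatorname{Cov}g\|\,\mathbb E\sum_i(\partial_i\psi(g))^2$ for a Gaussian vector $g$ and Lipschitz $\psi$. Applied to $\psi(g)=\sum_ia_i\phi(g_i)$, it shows that trimming does not increase the spectral norm of the covariance. Thus the centered vector $(\xi_{i,t})_i$ has covariance of norm at most $\|\theta^*\|\le M$. In case (a), the centered vector $(\phi(\bar x_{k,t}))_k$ has covariance of norm at most $b$.

Each of the following $O(p^2)$ conditions concerns an average of $n$ independent variables whose sub-Gaussian norms are bounded by an absolute constant. By Hoeffding's inequality, with probability at least $1-\delta/2$, for all $i$ and $k$,
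\begin{gather*}
\|\phi(\bar x_k)-\bar x_k\|_1\le\eta,\qquad\|\xi_i-e_i\|_1\le\eta,\\
|\ip{\xi_i}{\bar x_k}-\beta\mathbf 1_{k=i}|\le2\eta,
\end{gather*}
the family $(\xi_i)$ is $M$-incoherent, and in case (a) the family $(\phi(\bar x_k))$ is $b$-incoherent. This event depends only on the clean data. We assume that it holds and that all randomized subroutines succeed.

Corruption gives $\|z_k-\phi(\bar x_k)\|_1\le2\eta$, and hence $\|z_k-\bar x_k\|_1\le3\eta$. It follows that
\begin{align}
|\ip{\xi_i}{z_k}-\beta\mathbf 1_{k=i}|&\le5\eta,\label{eq:F1}\\
\|\xi_j-ZW_j\|_1&\le\eta+3\mu\eta\le4\mu\eta .\label{eq:F2}
\end{align}
By \eqref{eq:F1}, each $\xi_i$ is $i$-balanced. Also, each direction returned by the balance rule has $\ip{y-\xi_i}u\ge\eta\ge\alpha$. So Lemma~\ref{lem:repair} applies.

\emph{Step 2: balanced vectors of small norm.} Let $y$ be $i$-balanced. By \eqref{eq:balanced}, \eqref{eq:F2} and the symmetry of $W$,
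\begin{equation}\label{eq:pair}
|\ip y{\xi_j}-\Gamma_{ij}|\le6\mu\eta+4\mu\eta=\zeta\quad\text{for all }j.
\end{equation}
In particular $|\ip{\xi_i}{\xi_j}-\Gamma_{ij}|\le\zeta$. Expanding the square gives
\begin{equation}\label{eq:dist}
0\le\|y-\xi_i\|^2\le\|y\|^2-\Gamma_{ii}+3\zeta .
\end{equation}

Call $y$ \emph{$i$-tight} if it is $i$-balanced and $\|y\|^2\le\Gamma_{ii}+8\zeta$. Then $\|y-\xi_i\|^2\le11\zeta$. If $y$ is $i$-tight and $y'$ is $j$-tight, the identity
\begin{multline*}
\ip y{y'}=\ip y{\xi_j}+\ip{\xi_i}{y'}-\ip{\xi_i}{\xi_j}\\
+\ip{y-\xi_i}{y'-\xi_j}
\end{multline*}
shows that
\begin{equation}\label{eq:gram}
|\ip y{y'}-\Gamma_{ij}|\le3\zeta+11\zeta=14\zeta .
\end{equation}
Since $2\alpha\le\zeta$, an accepted vector satisfying \eqref{eq:short} has
\begin{equation}\label{eq:good}
\|y\|^2\le\Gamma_{ii}+2\zeta,
\end{equation}
and is therefore tight.

\emph{Step 3: the reference values.} Call $j$ \emph{strong for $i$} if $|\theta^*_{ij}|\ge\Delta$. Since $\Delta=30KB^2\zeta$, this means $|\Gamma_{ij}|\ge30\zeta$. We claim that
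\begin{equation}\label{eq:upper}
g_i\le\Gamma_{ii}+2\zeta
\end{equation}
always, and that if $J_i$ contains every index strong for $i$, then
\begin{equation}\label{eq:lowerg}
g_i\ge\Gamma_{ii}-4\zeta .
\end{equation}

In case (a), Theorem~\ref{thm:search} applies with the hidden family $(\phi(\bar x_k))$. In the preliminary run every row thus receives the information needed by the balance rule in every round, and no pivot direction is used. The proof of Lemma~\ref{lem:repair} then gives \eqref{eq:short} for every row. Now \eqref{eq:good} gives \eqref{eq:upper}, and \eqref{eq:dist} gives \eqref{eq:lowerg}. The cost is that of $T$ robust searches.

In case (b), take $y=\xi_i$ in \eqref{eq:huber}. By \eqref{eq:F1}, every $w$ with $|w|_1\le\mu$ has
\[
H(Zw)\ge2\beta w_i-10\mu\eta-\|\xi_i\|^2 .
\]
Thus $F_i(w)\le\|\xi_i\|^2+\zeta\le\Gamma_{ii}+2\zeta$, which proves \eqref{eq:upper}.

For \eqref{eq:lowerg}, write $W_i=w+w^\circ$, where $w^\circ$ consists of the off-diagonal entries that are not strong. Then $w$ is feasible, $w^\circ_i=0$, and \eqref{eq:weak} gives $\|Zw^\circ\|^2\le|w^\circ|_1^2\le\mu\eta$. For every $y\in\cube$, \eqref{eq:F2} and then \eqref{eq:F1} give
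\begin{align*}
2\ip y{Zw}-\|y\|^2&\le8\mu\eta+2\ip y{\xi_i-Zw^\circ}-\|y\|^2\\
&\le8\mu\eta+\|\xi_i-Zw^\circ\|^2\\
&\le8\mu\eta+\|\xi_i\|^2+10\mu\eta+\mu\eta\\
&\le\Gamma_{ii}+3\zeta .
\end{align*}
Since $\beta w_i=\Gamma_{ii}$, we get $F_i(w)\ge\Gamma_{ii}-3\zeta$. Maximization to within $\zeta$ gives \eqref{eq:lowerg}.

The maximization uses the Frank--Wolfe method. Suppose that, along a fraction $s$ of any chord of the domain, a concave objective falls below its tangent by at most $s^2L/2$. Then $k$ steps of the method have error at most $2L/(k+2)$ \cite[Thm.~1]{jaggi}. Here
\[
H(v+u)\le H(v)+2\ip{\phi(v)}u+\|u\|^2,
\]
so we may take $L=8\mu^2$. Hence $O(\mu/\eta)$ steps suffice, each of cost $O(n|J_i|)$.

\emph{Step 4: termination.} By \eqref{eq:upper}, whenever row $i$ is removed from $I$, both $y_i$ and $y_i'$ are $i$-tight.

Consider one pass of the while loop. Call $i\in I$ \emph{good} if both calls to Repair satisfy \eqref{eq:short} at $i$, and the first call satisfies it at every $j\in I$ that is strong for $i$. Each index is strong for at most $M/\Delta\le1/\eta$ rows. By Lemma~\ref{lem:repair}, the number of rows that are not good is at most
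\[
(2f+f/\eta)|I|=(\eta/2+1/4)|I|\le|I|/2 .
\]

Let $i$ be good and let $j$ be strong for $i$. Then $y_i'$ is $i$-tight. The vector $y_j$ is $j$-tight, whether $j$ is still in $I$ or was removed earlier. By \eqref{eq:gram}, $|\ip{y_i'}{y_j}|\ge16\zeta\ge\gamma$, so $j\in J_i$. Hence \eqref{eq:lowerg} holds. Together with \eqref{eq:good}, it shows that $i$ is removed.

There are therefore at most $1+\log_2p$ passes. Lemma~\ref{lem:repair}, the bound on list lengths in Lemma~\ref{lem:pivot}, and Step 3 give the running time.

\emph{Step 5: the output.} All final vectors $y_i$ are tight, so \eqref{eq:gram} holds for every pair. Let $j$ be strong for $i$. By symmetry, assume that $i$ is removed in the same pass as $j$ or later. In that pass $y_j$ has its final value and $y_i'$ is tight, so $j\in J_i$ as in Step 4. Moreover $|\ip{y_i}{y_j}|\ge16\zeta$, so the entry is kept.

Thus an entry that is set to zero has $|\theta^*_{ij}|<\Delta$. An entry that is kept has error at most $14KB^2\zeta<\Delta$. Finally, if $\theta^*_{ij}=0$, then $|\ip{y_i}{y_j}|\le14\zeta$ and the entry is set to zero. \hfill$\square$

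\subsection{Proof of Theorem \ref{thm:lower}}
Let $d=M-2$, and let $\mathbf 1\in\mathbb R^d$ be the vector of ones. Take independent $g\sim\mathcal N(0,1)$ and $U\sim\mathcal N(0,(I_d+\mathbf 1\mathbf 1^\top)^{-1})$. For $a\in\{0,\eta\}$, let $P_a$ be the law of $(g,\,U+ag\mathbf 1)$, indexed by $0,\ldots,d$ and padded with independent standard Gaussians. For distinct $k,l\in\{1,\ldots,d\}$, its precision matrix has
\begin{gather*}
\theta^*_{00}=1+a^2d(d+1),\qquad\theta^*_{0k}=-a(d+1),\\
\theta^*_{kk}=2,\qquad\theta^*_{kl}=1 .
\end{gather*}
Since $a(d+1)\le1$, the diagonal entries are at most $2$ and the absolute row sums are at most $M$. Variable $k$ has variance $1-\frac1{d+1}+a^2\le1$. The covariance has spectral norm at most $2+a^2d\le3$. The two graphs differ, and the entries $\theta^*_{0k}$ differ by $(M-1)\eta\ge2M\eta/3$.

Condition on $g$, and move the mean of variables $1,\ldots,d$ from $0$ to $\eta g\mathbf 1$ one coordinate at a time. At step $k$, the joint law of the other coordinates is unchanged. Given those coordinates, the old and new laws of coordinate $k$ are Gaussians of variance $1/2$ whose means differ by $\eta|g|$. Their total variation distance is at most $\eta|g|/\sqrt\pi$.

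A maximal coupling at step $k$ therefore changes only coordinate $k$, and does so with unconditional probability at most $\sqrt2\,\eta/\pi<\eta/2$. Composing these couplings turns a sample of $P_0$ into a sample of $P_\eta$.

Under $P_0$, the adversary applies this transformation independently to all observations, unless doing so would exceed its budget. By Chernoff's bound, the exception has probability at most $de^{-\eta n/6}$. Under $P_\eta$, it does nothing. The observed laws are within total variation distance $de^{-\eta n/6}$. Hence every test between them errs with probability at least $\frac12-Me^{-\eta n/6}$ under one of the two. An estimate with error below $M\eta/3$, or a correct graph, identifies the model. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:online}}
Epoch $k$ has $2^k$ observations, and each variable has at most $\eta2^{k+1}$ corrupted entries among them. The stored times are independent of the clean and corrupted data of that epoch. By Hoeffding's inequality for sampling without replacement, the stored data are $3\eta$-corrupted except with probability $pe^{-2\eta^2n_k}\le2^{-k}$.

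The clean observations at the stored times are independent samples from $\mathcal N(0,S^*)$. The events on the clean data used in the proofs of Corollary~\ref{cor:cov} and Theorem~\ref{thm:prec} do not depend on the corruption. So the estimate from epoch $k$ violates its guarantee with probability at most $2\cdot2^{-k}$. By the Borel--Cantelli lemma, almost surely only finitely many epochs do so.

The computation for epoch $k$ takes $\Ot(p^\nu n_kb\eta^{-C})$ operations and is spread over $2^{k+1}$ steps. Storing an observation takes $O(p)$ operations. This gives the stated work per step. \hfill$\square$

\end{document}
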